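\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}

\title{Short Proofs of Conditional Lower Bounds for Scheduling\\ on a Fixed Number of Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jansen and Kahler gave two conditional lower bounds that complement the dynamic programs of Lawler and Moore. Under the SETH, the problem $1||\sum w_jU_j$ has no algorithm that is sub-exponential in the number $n$ of jobs and polynomially sub-linear in the numerical parameters. Under the ETH, $Pm||C_{\max}$ cannot be solved in time $\Oh(nmP^{o(m/\log^2 m)})$, where $P$ is the total processing time. We give short proofs of both theorems, using no outside result except the Sparsification Lemma. In the first proof, a single sum of squares replaces Behrend's average-free sets. The second has one job for each vertex, edge and machine, and it gives the tight exponent $o(m)$ of Bringmann, D\"urr and W\k{e}grzycki. Neither proof uses the recently announced refutations of the ETH, and both reductions are unconditional. The second also yields a weaker bound under the Satisfiability Hypothesis when $m$ is part of the input.
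\end{abstract}

\section{Introduction}

Imagine a print shop with a pile of orders. Order $j$ occupies a press for $p_j$ minutes, it has been promised for time $d_j$, and a broken promise costs a refund of $w_j$. With a single press, minimizing the refunds is the scheduling problem $1||\sum w_jU_j$. If the shop has $m$ equal presses and only wants to close early, it faces $Pm||C_{\max}$. Lawler and Moore~\cite{LM69} solved these problems by dynamic programming in time $\Oh(nP)$ and $\Oh(nmP^{m-1})$, where $n$ is the number of orders and $P$ is their total length.

Jansen and Kahler~\cite{JK22} asked whether the dependence on $P$ can be improved. Their leading result is that a substantial improvement would speed up satisfiability algorithms. It would refute the Strong Exponential Time Hypothesis (SETH) in the case of one machine~\cite[Theorem~6]{JK22} and the Exponential Time Hypothesis (ETH) in the case of $m$ machines~\cite[Theorem~14]{JK22}. In both proofs, most of the work is done by a reduction from another paper. For one machine, this is the reduction of Abboud et al.~\cite{ABHS19} from \textsc{$k$-Sat} to the following problem.

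\begin{problem}[\textsc{Subset Sum}]\leavevmode\\
\emph{Instance:} Positive integers $a_1,\dots,a_n$ with total $A$, and a positive integer $T$.\\
\emph{Task:} Determine whether some of the $a_i$ add up to exactly $T$.
\end{problem}

We prove both theorems with reductions short enough to be given in full. Each rests on one observation. For one machine, a single sum of squares can check that all copies of all variables of a formula agree. For several machines, if a vertex of a graph is as large as its incident edges together, then the sets of vertices that can be traded for their edges are exactly the independent sets.

The status of the hypotheses has changed since~\cite{JK22} appeared. Preprints from October 2026~\cite{Ant26,Ope26} give slightly sub-exponential algorithms for \textsc{$k$-Sat}, contradicting both the ETH and the SETH; see~\cite{MIT26} for an account. Given these algorithms, any statement ending in ``unless the ETH fails'' is true for reasons unrelated to scheduling, and what remains informative is the reduction behind it. We make no use of these algorithms, and we state our reductions as unconditional lemmas.

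Section~\ref{sec:prelim} fixes the notation and compares our proofs with the earlier ones. Section~\ref{sec:one} treats one machine, Section~\ref{sec:many} treats several, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app} contains the proofs of two corollaries.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary and $[n]=\{1,\dots,n\}$. For a function $a$ and a subset $S$ of its domain, we write $a(S)=\sum_{j\in S}a(j)$.

\subsection{Satisfiability}

The number of variables of a formula is always $N$. The ETH~\cite{IP01} says that for some $\eta>0$, \textsc{3-Sat} has no $\Oh(2^{\eta N})$-time algorithm. The SETH says that for every $\eps>0$ there is a $k$ for which \textsc{$k$-Sat} has no $\Oh(2^{(1-\eps)N})$-time algorithm.

A \emph{$(k,\Delta)$-formula} is a CNF formula in which every clause has at most $k$ literals and every variable occurs in at most $\Delta$ clauses. We disregard trivial formulas, namely those with an empty clause, with no clause, or with $N<2$. The following standard tool, also used in~\cite{ABHS19,BDW26}, is the only result that we take without proof.

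\begin{lemma}[Sparsification Lemma~\cite{IPZ01}, see also~\cite{CIP06}]\label{lem:sparse}
For all $k\ge3$ and $\eta>0$ there is a $\Delta$ with the following property. Given a $k$-CNF formula $\varphi$, one can compute in time $2^{\eta N}\poly(N)$ a list of at most $2^{\eta N}$ $(k,\Delta)$-formulas on the same variables such that $\varphi$ is satisfiable if and only if some formula on the list is.
\end{lemma}

\subsection{Scheduling}

We use the three-field notation of Graham et al.~\cite{GLLR79}. There are $n$ jobs with positive integer processing times $p_j$. Each runs without interruption on one machine, and a machine runs one job at a time. The first field is `$1$' for a single machine and `$Pm$' for $m$ identical ones. Jobs may also have weights $w_j$ and due dates $d_j$. We put $P=\sum_jp_j$, $W=\sum_jw_j$ and $d_{\max}=\max_jd_j$.

Let $C_j$ be the completion time of job $j$. Our objectives are the makespan $C_{\max}=\max_jC_j$, the sum $\sum w_jC_j$, and the total weight $\sum w_jU_j$ of the late jobs, which are those with $C_j>d_j$. An instance includes a threshold $y$, and it is positive if some schedule has value at most $y$.

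\subsection{The Earlier Proofs}

For \textbf{one machine}, Abboud et al.~\cite{ABHS19} first group the variables and clauses of a sparse formula to obtain a constraint satisfaction problem. They then build a \textsc{Subset Sum} instance with variable items and constraint items. To keep these consistent, they encode values as elements of a dense average-free set, obtained by Behrend's construction~\cite{Beh46}. Jansen and Kahler inspect this reduction to bound $A$, pass to \textsc{Partition}, and finish with a reduction in the style of Karp~\cite{Karp72}.

We keep the grouping of variables and Karp's last step. We also keep the device that selects one item per group by a counter and powers of two~\cite{ABHS19,CDL16}. The average-free sets, the separate grouping of clauses and the second kind of item all disappear. The use of squares goes back to Behrend and is related to the squaring trick of Abboud, Lewi and Williams~\cite{ALW14}. The simplification comes from applying it once, to the whole formula, so that values need no encoding at all.

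For \textbf{several machines}, Jansen and Kahler inspect a reduction of Chen, Jansen and Zhang~\cite{CJZ14} that leads from \textsc{3-Sat} through \textsc{3-Dimensional Matching} to $Pm||C_{\max}$. An earlier bound with exponent $o(m/\log m)$, stated for bin packing by Jansen, Kratsch, Marx and Schlotter~\cite{JKMS13}, rests on a lower bound for \textsc{Subgraph Isomorphism}. Closest to our proof is that of Bringmann, D\"urr and W\k{e}grzycki~\cite[Theorem~1.1]{BDW26}, who exclude time $2^{o(n)}y^{o(m)}$ under the ETH. They create an item for each satisfying assignment of each clause, with bookkeeping bits that select one item per clause and confine items to certain machines. Clauses that share a variable compare its value over a three-bit channel, by means of two dummy items.

Two ideas in our construction already appear in theirs. The instance is spread over $m-1$ machines while the last machine takes the remaining jobs, and digit positions are reused greedily. We need no items for assignments, no selection among such items and no messages. Only the edges of a graph receive digits, and all other sizes are derived from theirs by addition.

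\subsection{Our Results}

We reprove the following statements of~\cite{JK22} at full strength. The contribution lies in the proofs.
\begin{itemize}
\item The SETH-based bound for $1||\sum w_jU_j$ (Theorem~6 there) is our Theorem~\ref{thm:one}.
\item The ETH-based bound for $Pm||C_{\max}$ (Theorem~14 there) is our Theorem~\ref{thm:many}. We obtain it in the stronger form of~\cite{BDW26}.
\item The SETH-based bounds for $P2||C_{\max}$ and $P2||\sum w_jC_j$ (Theorems~13 and~15 there) follow by classical reductions in Corollary~\ref{cor:two}.
\end{itemize}
Corollary~\ref{cor:sh} records what the second reduction gives under the Satisfiability Hypothesis when $m$ is part of the input. We do not treat the other results of~\cite{JK22}, such as the algorithms for moldable jobs.

\section{Problems With One Machine}\label{sec:one}

\begin{theorem}\label{thm:one}
Assume the SETH. Then each $\eps>0$ has a $\delta>0$ for which no algorithm decides $1||\sum w_jU_j$ in time $\Oh\big(2^{\delta n}(d_{\max}+y+P+W)^{1-\eps}\big)$.
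\end{theorem}

The work lies in the following reduction.

\begin{lemma}\label{lem:ss}
Fix $k$, $\Delta$ and $\eps>0$. In polynomial time, a $(k,\Delta)$-formula can be turned into an equivalent \textsc{Subset Sum} instance with $n=\Oh(N)$ items of total size $A=\Oh(2^{(1+\eps)N})$.
\end{lemma}

\begin{proof}
Choose an integer $b$ so large that $D:=k\Delta b$ satisfies $\log(2D)<\eps b$. Split the variables into $L=\lceil N/b\rceil$ blocks of at most $b$ variables. Let $\Gamma(i)\subseteq[L]$ consist of block $i$ and all blocks that share a clause with it. Then $|\Gamma(i)|\le D$, and $j\in\Gamma(i)$ if and only if $i\in\Gamma(j)$.

A \emph{view} of block $i$ is an assignment $\sigma$ to the blocks in $\Gamma(i)$ that satisfies every clause meeting block $i$. We read its restriction to block $j$ as an integer $\sigma(j)\in[0,2^b)$. The formula is satisfiable if and only if there are views $\sigma_1,\dots,\sigma_L$ of the blocks $1,\dots,L$ that \emph{agree}, meaning that $\sigma_i(j)=\sigma_j(j)$ for all $i$ and all $j\in\Gamma(i)$.

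\medskip\noindent\emph{Agreement is one equation.} Let $B=2^bD$. For a view $\sigma$ of block $i$, define
\[
g(i,\sigma)=\sum_{j\in\Gamma(i)}\Big(f_j(\sigma(j))-f_i(\sigma(i))\Big),
\qquad\text{where}\quad f_j(x)=xB^{j-1}+x^2B^L .
\]
We claim that views $\sigma_1,\dots,\sigma_L$ agree if and only if $\sum_ig(i,\sigma_i)=0$. Write $x_j=\sigma_j(j)$, and consider the errors $e_{ij}=\sigma_i(j)-x_j$ and their sums $e_j=\sum_{i\in\Gamma(j)}e_{ij}$. By the symmetry of $\Gamma$,
\begin{align*}
\sum_ig(i,\sigma_i)&=\sum_j\sum_{i\in\Gamma(j)}\big(f_j(x_j+e_{ij})-f_j(x_j)\big)\\
&=\sum_je_jB^{j-1}+B^L\Big(2\sum_jx_je_j+\sum_j\sum_{i\in\Gamma(j)}e_{ij}^2\Big).
\end{align*}
If the views agree, this is zero. Conversely, suppose that it is zero. Since $|e_j|<B$, reducing modulo $B,B^2,\dots,B^L$ in turn gives $e_1=\dots=e_L=0$. Only the sum of squares remains, so every $e_{ij}$ is zero. This proves the claim.

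\medskip\noindent\emph{The instance.} For each block $i$ and each of its views $\sigma$, create an item of size $H+r(i,\sigma)>0$, where
\[
r(i,\sigma)=2^Lg(i,\sigma)+2^{i-1}
\qquad\text{and}\qquad
H=2^L+\sum_{i,\sigma}|r(i,\sigma)| .
\]
The target is $T=LH+2^L-1$. By the claim, a set with exactly one item per block has sum $T$ if and only if its views agree.

It remains to see that every set $S$ of items with sum $T$ has exactly one item per block. The number $(|S|-L)H=2^L-1-r(S)$ is smaller than $H$ in absolute value. Hence $|S|=L$ and $r(S)=2^L-1$. Modulo $2^L$, this shows that the binary expansion of $\sum_{(i,\sigma)\in S}2^{i-1}$ ends in $L$ ones. If two of these $L$ powers of two were equal, then repeatedly merging equal powers would give an expansion with fewer than $L$ ones. So each block occurs once.

\medskip\noindent\emph{Size.} There are $n\le2^{bD}L=\Oh(N)$ items. As $b$ and $D$ are constants, $|r(i,\sigma)|=\Oh((2B)^L)$. By the choice of $b$,
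\[
A\le2nH=\Oh\big(N^2(2B)^{N/b}\big)=\Oh\big(N^2\,2^{(1+\log(2D)/b)N}\big)=\Oh\big(2^{(1+\eps)N}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
A \textsc{Subset Sum} instance with $T>A$ is negative. Otherwise, following Karp~\cite{Karp72}, let $p_j=w_j=a_j$ and $d_j=T$ for all $j$, and let $y=A-T$. A set of jobs can be on time if and only if its total size is at most $T$. The remaining jobs weigh at most $y$ if and only if that size is at least $T$. So the two instances are equivalent, and $d_{\max}+y+P+W=3A$.

Suppose that for some $\eps>0$ the stated running time is achievable for every $\delta>0$. We may assume $\eps<1$. Given any $k\ge3$, apply Lemma~\ref{lem:sparse} with $\eta=\eps^2/4$, then Lemma~\ref{lem:ss}, and then the reduction above. Each resulting instance has at most $cN$ jobs, where $c$ depends only on $k$ and $\eps$. With $\delta=\eta/c$, we decide \textsc{$k$-Sat} in time
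\[
2^{\eta N}\cdot\Oh\Big(\poly(N)+2^{\eta N}\,2^{(1+\eps)(1-\eps)N}\Big)=\Oh\big(2^{(1-\eps^2/2)N}\big).
\]
The exponent does not depend on $k$, which contradicts the SETH.
\end{proof}

\section{Problems With Multiple Machines}\label{sec:many}

For \textbf{two machines}, Lemma~\ref{lem:ss} combines with classical reductions to give the next bounds (see Appendix~\ref{app}). They match the linear dependence on $P$ and $W$ in the algorithms of Lawler and Moore~\cite{LM69} and of Lee and Uzsoy~\cite{LU92}.

\begin{corollary}\label{cor:two}
Assume the SETH. Then each $\eps>0$ has a $\delta>0$ for which no algorithm decides $P2||C_{\max}$ in time $\Oh(2^{\delta n}(y+P)^{1-\eps})$ or $P2||\sum w_jC_j$ in time $\Oh(2^{\delta n}(\sqrt y+P+W)^{1-\eps})$.
\end{corollary}

For \textbf{any fixed number of machines}, we prove the following.

\begin{theorem}\label{thm:many}
Assume the ETH. Then there is a $\delta>0$ such that, for every fixed $m\ge2$, no algorithm decides $Pm||C_{\max}$ in time $\Oh\big(2^{\delta n}(y+P)^{\delta m}\big)$. In particular, time $\Oh(nmP^{o(m)})$ is impossible, and so is time $\Oh(nmP^{o(m/\log^2m)})$.
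\end{theorem}

The reduction starts from a graph problem.

\begin{problem}[\textsc{Independent Set}]\leavevmode\\
\emph{Instance:} A graph $G=(V,E)$ without isolated vertices and an integer $s$ with $1\le s\le|V|$.\\
\emph{Task:} Determine whether $G$ has $s$ pairwise non-adjacent vertices.
\end{problem}

\begin{lemma}\label{lem:is}
Given $m\ge2$ and an \textsc{Independent Set} instance of maximum degree $D$, one can compute in time $\poly(|V|+m)$ an equivalent $Pm||C_{\max}$ instance with
\[
n=|V|+|E|+m,\qquad y\le(3|E|+1)^{m+1}\,16^{D\lceil|V|/(m-1)\rceil},\qquad P\le my .
\]
\end{lemma}

\begin{proof}
Split $V$ into sets $V_1,\dots,V_{m-1}$ of size at most $\lceil|V|/(m-1)\rceil$, and let $E_i$ be the set of edges with an end in $V_i$. Put $q=2D\lceil|V|/(m-1)\rceil$. Every edge lies in at most two of the sets $E_i$, and $|E_i|\le q/2$. So we can greedily choose colours $\chi(e)\in\{0,\dots,q-1\}$ that are distinct within each $E_i$. With $B=3|E|+1$, define the \emph{sizes} of the edges and vertices by
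\[
a(e)=4^{\chi(e)}B^{m-1}+\sum_{i\in[m-1]:\ e\notin E_i}B^{i-1},
\qquad\qquad
a(v)=\sum_{e\ni v}a(e).
\]
Thus $a(V_i)=\sum_e|e\cap V_i|\,a(e)$. This representation is unique: for $z\in\{0,1,2,3\}^E$,
\begin{equation}\label{eq:unique}
\sum_ez_e\,a(e)=a(V_i)\quad\Longrightarrow\quad z_e=|e\cap V_i|\ \text{ for all }e\in E .
\end{equation}
Indeed, the coefficients on either side add up to less than $B$, so the lowest $m-1$ digits in base $B$ produce no carries. The digit at $B^{i-1}$ shows that $z_e=0$ for $e\notin E_i$. Deleting the lowest $m-1$ digits then leaves $\sum_{e\in E_i}z_e4^{\chi(e)}=\sum_{e\in E_i}|e\cap V_i|\,4^{\chi(e)}$. The colours in $E_i$ are distinct, so comparing digits in base $4$ proves~\eqref{eq:unique}.

\medskip\noindent\emph{The instance.} Every edge $e$ is a job of length $Ba(e)$, and every vertex $v$ is a job of length $Ba(v)-1$. A set $S\subseteq V\cup E$ therefore has length $Ba(S)-|S\cap V|$. We give the machines the capacities
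\[
c_i=Ba(V_i)\quad\text{for }i<m,\qquad\qquad c_m=Ba(E)-s .
\]
As usual, these are enforced by setting $y=1+\sum_ic_i$ and adding $m$ jobs of lengths $y-c_1,\dots,y-c_m$, no two of which fit on one machine. So the instance is positive if and only if $V\cup E$ can be split into sets $S_1,\dots,S_m$ of lengths at most $c_1,\dots,c_m$.

\medskip\noindent\emph{From an independent set to a schedule.} Start with $V_i$ on machine $i$ for $i<m$, and with $E$ on machine $m$. Swap each of the $s$ independent vertices with its incident edges. No edge is needed twice, and no swap changes the total size on any machine. Machine $m$ ends up with $s$ vertices, so all capacities are respected.

\medskip\noindent\emph{From a schedule to an independent set.} Let $S_1,\dots,S_m$ respect the capacities. Since $|V|\le2|E|<B$, we have $a(S_i)\le a(V_i)$ for $i<m$ and $a(S_m)\le a(E)$. The left sides and the right sides both add up to $a(V)+a(E)$, so equality holds throughout. The capacity $c_m$ now forces $|S_m\cap V|\ge s$.

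Fix $i<m$. For each edge $e=uv$, let $z_e$ count how many of the three jobs $e,u,v$ lie in $S_i$. Then $\sum_ez_ea(e)=a(S_i)=a(V_i)$, and~\eqref{eq:unique} gives $z_e=|e\cap V_i|$. Summing over $i<m$, we see that exactly two of the jobs $e,u,v$ lie outside $S_m$. Hence $S_m$ never contains both ends of an edge, and $S_m\cap V$ is independent.

\medskip\noindent\emph{Size.} From $a(V)=2a(E)$ and $a(e)\le4^qB^{m-1}$ we get $y\le1+3Ba(E)\le4^qB^{m+1}$. Finally, $P=my+s-|V|\le my$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We use the textbook graph of a $(3,\Delta)$-formula~\cite{Karp72}. Repeat literals so that each clause has exactly three. Take a vertex for each occurrence of a literal, and join two occurrences if they are complementary or lie in the same clause. With $s$ the number of clauses, an independent set of size $s$ is a consistent choice of one literal per clause. So it exists if and only if the formula is satisfiable. There are at most $3\Delta N$ vertices, and all degrees lie between $2$ and $3\Delta+2$. Since $m-1\ge m/2$, Lemma~\ref{lem:is} gives an equivalent $Pm||C_{\max}$ instance with
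\begin{equation}\label{eq:size}
n\le cN+m\qquad\text{and}\qquad\log(y+P)\le c\,(N/m+m\log N),
\end{equation}
where $c$ depends on $\Delta$ but not on $m$.

By the ETH, there is an $\eta>0$ such that \textsc{3-Sat} has no $\Oh(2^{3\eta N})$-time algorithm. Take $\Delta$ from Lemma~\ref{lem:sparse} for $k=3$ and this $\eta$, and put $\delta=\eta/(2c)$. For any fixed $m$, an algorithm with the stated running time would by~\eqref{eq:size} decide \textsc{3-Sat} in time
\[
2^{\eta N}\cdot2^{2\delta cN}\poly(N)=2^{2\eta N}\poly(N),
\]
a contradiction. The last sentence of the theorem follows because an exponent in $o(m)$ is at most $\delta m$ for some fixed $m\ge2$.
\end{proof}

The Satisfiability Hypothesis (SH) of Stearns and Hunt~\cite{SH90} says that for no $\eps>0$ can satisfiability of CNF formulas of length $\ell$ be decided in time $\Oh(2^{\ell^{1-\eps}})$. It is consistent with the new \textsc{$k$-Sat} algorithms, and many ETH-based bounds persist under it with a small loss~\cite{MIT26}. Since Lemma~\ref{lem:is} allows $m$ to grow, the same happens here (see Appendix~\ref{app}).

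\begin{corollary}\label{cor:sh}
Assume the SH and let $0<\eps<1$. Then no algorithm that receives $m$ as part of its input decides $Pm||C_{\max}$ in time $2^{\Oh(n^{1-\eps})}P^{\Oh(m^{1-\eps})}$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

After sparsification, each of the two conditional lower bounds for the algorithms of Lawler and Moore follows from one elementary construction. Two questions remain. First, Lemma~\ref{lem:is} loses a constant factor in the exponent. Bringmann et al.~\cite{BDW26} ask for a bound that matches the exponent $m-1$ exactly, and our argument does not provide one. Second, Lemma~\ref{lem:ss} is tight only for sparse formulas, whose hardness is what the new algorithms undermine. It would be good to know whether the bound of Theorem~\ref{thm:one} follows from a hypothesis that is still plausible, or whether a running time of $\poly(n)(P+W)^{1-\eps}$ is possible after all.

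\begin{thebibliography}{99}\small

\bibitem{ABHS19} A.~Abboud, K.~Bringmann, D.~Hermelin and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In \emph{SODA}, 2019. arXiv:1704.04546.

\bibitem{ALW14} A.~Abboud, K.~Lewi and R.~Williams. Losing weight by gaining edges. In \emph{ESA}, 2014.

\bibitem{Beh46} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 1946.

\bibitem{BDW26} K.~Bringmann, A.~D\"urr and K.~W\k{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for Bin Packing and multi-machine scheduling. arXiv:2603.12999, 2026.

\bibitem{BCS74} J.~Bruno, E.~G. Coffman Jr. and R.~Sethi. Scheduling independent tasks to reduce mean finishing time. \emph{Commun. ACM} 17, 1974.

\bibitem{CIP06} C.~Calabro, R.~Impagliazzo and R.~Paturi. A duality between clause width and clause density for SAT. In \emph{CCC}, 2006.

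\bibitem{CJZ14} L.~Chen, K.~Jansen and G.~Zhang. On the optimality of approximation schemes for the classical scheduling problem. In \emph{SODA}, 2014.

\bibitem{Ant26} Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026. \texttt{hexagonmath.org/pdf/2610.00577}.

\bibitem{CDL16} M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh and M.~Wahlstr\"om. On problems as hard as CNF-SAT. \emph{ACM Trans. Algorithms} 12, 2016.

\bibitem{GLLR79} R.~L. Graham, E.~L. Lawler, J.~K. Lenstra and A.~H.~G. Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. \emph{Ann. Discrete Math.} 5, 1979.

\bibitem{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.} 62, 2001.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.

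\bibitem{JK22} K.~Jansen and K.~Kahler. On the complexity of scheduling problems with a fixed number of parallel identical machines. arXiv:2202.07932, 2022.

\bibitem{JKMS13} K.~Jansen, S.~Kratsch, D.~Marx and I.~Schlotter. Bin packing with fixed number of bins revisited. \emph{J. Comput. Syst. Sci.} 79, 2013.

\bibitem{Karp72} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.

\bibitem{LM69} E.~L. Lawler and J.~M. Moore. A functional equation and its application to resource allocation and sequencing problems. \emph{Management Sci.} 16, 1969.

\bibitem{LU92} C.-Y. Lee and R.~Uzsoy. A new dynamic programming algorithm for the parallel machines total weighted completion time problem. \emph{Oper. Res. Lett.} 11, 1992.

\bibitem{LRB77} J.~K. Lenstra, A.~H.~G. Rinnooy Kan and P.~Brucker. Complexity of machine scheduling problems. \emph{Ann. Discrete Math.} 1, 1977.

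\bibitem{MIT26} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem{Ope26} OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026. \texttt{github.com/openai/math}.

\bibitem{SH90} R.~E. Stearns and H.~B. Hunt III. Power indices and easier hard problems. \emph{Math. Systems Theory} 23, 1990.

\bibitem{Tov84} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Appl. Math.} 8, 1984.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
As in~\cite{JK22}, we use the reductions of~\cite{Karp72,BCS74,LRB77}. Given a \textsc{Subset Sum} instance with $T\le A$, take jobs of lengths $a_1,\dots,a_n$, $T+1$ and $A-T+1$. Their total length is $2A+2$, and the last two together are longer than $A+1$. So both machines can receive load $A+1$ if and only if some items add up to $T$. For $P2||C_{\max}$, set $y=A+1$.

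For $P2||\sum w_jC_j$, set $w_j=p_j$. A schedule without idle time and with loads $M_1$ and $M_2$ has value $\frac12(M_1^2+M_2^2+\sum_jp_j^2)$. This is at most $y:=(A+1)^2+\frac12\sum_jp_j^2$ if and only if $M_1=M_2=A+1$.

In both cases there are $n+2$ jobs, and the parameter $y+P$, respectively $\sqrt y+P+W$, is $\Oh(A)$. The second paragraph of the proof of Theorem~\ref{thm:one} now applies to each problem, and we take the smaller of the two values of $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sh}]
Given a CNF formula of length $\ell$, split the long clauses using fresh variables. Then replace the occurrences of each variable by distinct copies, tied together by a cycle of implications~\cite{Tov84}. The result is an equisatisfiable $(3,3)$-formula with $N=\Oh(\ell)$ variables. Apply the reduction from the proof of Theorem~\ref{thm:many} with $m=\lceil\sqrt N\rceil$. It takes polynomial time, and~\eqref{eq:size} gives $n=\Oh(N)$ and $\log P=\Oh(\sqrt N\log N)$. The supposed algorithm would therefore decide the formula in time
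\[
2^{\Oh(N^{1-\eps}+N^{1-\eps/2}\log N)}=\Oh\big(2^{\ell^{1-\eps/3}}\big),
\]
contradicting the SH.
\end{proof}

\end{document}
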